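\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\oS}{\overline{S}}
\newcommand{\dist}{\operatorname{dist}_*}

\begin{document}

\title{\textbf{The Optimal RIP-Based Bound for Hard Thresholding with Feedback of the Discarded Entries}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hard thresholding operator can enlarge the distance to a $k$-sparse vector by the golden ratio. This factor is responsible for the best known restricted isometry condition for iterative hard thresholding (IHT), namely $\delta_{3k}<(\sqrt5-1)/2\approx0.618$. We ask what happens to the condition when the entries deleted by the operator are carried over, with a discount, to the next iteration. The resulting method has $k$-sparse iterates and needs one gradient and one hard thresholding per iteration, as IHT does. We determine its optimal bound at every order $tk$ with $t\ge2$. With suitable constant parameters, it recovers all $k$-sparse signals stably and at a dimension-free geometric rate whenever
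$$\delta_{tk}<\frac{t-1}{1+\sqrt{t^2-3t+3}}.$$
No choice of the parameters allows a larger constant, even if the method is started at zero. In particular, the optimal bounds of orders $3k$ and $4k$ are $\sqrt3-1\approx0.732$ and $(\sqrt7-1)/2\approx0.823$. The proof treats the past iterates as a random sparse vector and uses its variance as part of a potential function.
\end{abstract}

\section{Introduction}\label{sec1}

A basic problem of compressed sensing is to reconstruct a signal $x\in\R^n$ from measurements $y=Ax+\nu$, where $A$ is an $m\times n$ matrix with $m<n$ and $\nu$ is an error. When $x$ is close to a $k$-sparse vector, that is, one with at most $k$ nonzero entries, this leads to the model
\begin{equation}\label{model}
\min_z\{\|Az-y\|_2^2:\ \|z\|_0\le k\}.
\end{equation}
Let $L_k(z)$ be an index set of $k$ entries of $z$ of largest magnitude, and let $\HH_k(z)$ be the vector obtained by setting the other entries to zero. Ties may be broken arbitrarily throughout the paper. The simplest method for (\ref{model}) is iterative hard thresholding (IHT) \cite{BD09},
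$$x^{p+1}=\HH_k(x^p+A^T(y-Ax^p)).$$
Its guarantees are usually stated through the restricted isometry property (RIP) \cite{CT05}. The restricted isometry constant $\delta_K$ is the least $\delta\ge0$ such that $(1-\delta)\|z\|_2^2\le\|Az\|_2^2\le(1+\delta)\|z\|_2^2$ for all $K$-sparse $z$. For real $t$, we write $\delta_{tk}$ for $\delta_{\lceil tk\rceil}$.

Foucart \cite{F11} proved that IHT succeeds if $\delta_{3k}<1/\sqrt3$. Zhao and Luo \cite{ZL23} raised the bound to $(\sqrt5-1)/2$, and they obtained $\delta_{4k}<0.5102$ for compressive sampling matching pursuit (CoSaMP). The constant $(\sqrt5-1)/2$ also occurs, at order $3k+1$, in Wang et al.\ \cite{W15}, and the recent scaled-gradient analysis \cite{MZ26} does not exceed it. It comes from the estimate \cite{SL18,ZL23}
\begin{equation}\label{golden}
\|x-\HH_k(z)\|_2\le\frac{\sqrt5+1}{2}\|(x-z)_{S\cup S^*}\|_2,
\end{equation}
where $x$ is $k$-sparse with support $S$, and $S^*$ is the support of $\HH_k(z)$. Changing the operator offers little hope of a better factor: Traonmilin, Aujol and Guennec \cite{TAG24} showed that the restricted Lipschitz constant of $\HH_k$ cannot be improved, uniformly in $k$, by other maps into the $k$-sparse vectors.

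The example by which Zhao and Luo prove the tightness of (\ref{golden}) suggests a different change. In that example, $\HH_k$ deletes correct entries that are exactly as large as the wrong entries it keeps. The vector $z-\HH_k(z)$ therefore holds the information that the next iteration needs, and IHT throws it away. This raises the question studied here: \emph{if the discarded part is fed back into the next iteration, what replaces the golden ratio bound?} The method is stated as Algorithm~1. It reduces to IHT when $\varepsilon=\mu=1$.

\begin{algorithm}
\caption{IHT with feedback (IHT-F)}
Input $A$, $y$, $k$, and parameters $\mu>0$ and $0<\varepsilon\le1$.
\begin{itemize}
\item[S1] Take a $k$-sparse $x^0$ and set $z^1=x^0+\mu A^T(y-Ax^0)$.
\item[S2] For $p=1,2,\dots$, compute
\begin{align}
x^p&=\HH_k(z^p),\tag{F1}\\
z^{p+1}&=x^p+\varepsilon\mu A^T(y-Ax^p)+(1-\varepsilon)(z^p-x^p).\tag{F2}
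\end{align}
\end{itemize}
Output: the last iterate $x^p$.
\end{algorithm}

The recursion itself is not new. It has the form of the sparse-refined straight-through estimator used to train sparse neural networks \cite{Z21}. With a fixed threshold in place of $\HH_k$, it is a discretization of the locally competitive algorithm \cite{R08}. Feedback of a compression error is also standard in distributed optimization \cite{SCJ18}. The closest RIP analysis that we know is that of the support exploration algorithm \cite{SEA24}, which accumulates gradients without discount and solves a least-squares problem at each step. Its authors describe their conditions as more stringent than those of the standard methods. We know of no earlier result showing that feedback relaxes the RIP condition.

For $t\ge2$, define
\begin{equation}\label{theta}
\vartheta(t)=\frac{t-1}{1+\sqrt{t^2-3t+3}}.
\end{equation}
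We prove that $\delta_{tk}<\vartheta(t)$ is sufficient for IHT-F with suitable parameters, and that no larger constant is sufficient for any parameters. The table compares this bound with two benchmarks. The first is IHT run with $\HH_K$, where $K=(t-1)k/2$. Its bound follows by inserting the estimate of Shen and Li \cite{SL18} into the argument of \cite{ZL23}. The second is the sharp bound $\sqrt{(t-1)/t}$ of Cai and Zhang \cite{CZ14} for $\ell_1$-minimization.

\begin{center}
\begin{tabular}{|c||c|c|c|}
\hline
Order & IHT with $\HH_K$ & IHT-F with $\HH_k$ (new, optimal) & $\ell_1$-minimization\\
\hline
$3k$ & $0.618$ & $\sqrt3-1\approx0.732$ & $0.816$\\
\hline
$4k$ & $0.672$ & $(\sqrt7-1)/2\approx0.823$ & $0.866$\\
\hline
$5k$ & $0.707$ & $(\sqrt{13}-1)/3\approx0.869$ & $0.894$\\
\hline
$10k$ & $0.792$ & $(\sqrt{73}-1)/8\approx0.943$ & $0.949$\\
\hline
\end{tabular}
\end{center}

As $t$ grows, the restricted condition number $(1+\delta_{tk})/(1-\delta_{tk})$ allowed by the first benchmark is of order $\sqrt t$. For IHT-F it is asymptotic to $4t$, just as for $\ell_1$-minimization. Linear growth was obtained earlier with other thresholding operators \cite{LB20} and with adaptive regularization \cite{AS22}, but those methods use iterates whose sparsity grows with the condition number.

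Section~\ref{sec2} proves the recovery guarantee. Section~\ref{sec3} proves that the bound is optimal.

\section{RIP bound for IHT with feedback}\label{sec2}

From now on $\|\cdot\|$ is the Euclidean norm, $\oS$ is the complement of an index set $S$, and $z_S$ agrees with $z$ on $S$ and vanishes elsewhere. All random vectors take finitely many values. We fix $t\ge2$ and write
$$\ell=t-1,\qquad\vartheta=\vartheta(t),\qquad\beta=\vartheta(1-\vartheta),\qquad c=\vartheta+\beta.$$
By (\ref{theta}), $\vartheta$ is the solution in $[1/2,1)$ of
\begin{equation}\label{ident}
c=\vartheta(2-\vartheta)=\ell(1-\vartheta^2).
\end{equation}
In particular, $\beta\le1/4$ and $3/4\le c<1$. Throughout this section we assume
\begin{equation}\label{assume}
\delta_{tk}\le\delta<\vartheta,\qquad\text{and we set}\quad\Delta=\vartheta^2-\delta^2\in(0,1).
\end{equation}

Define the running averages $v^0=x^0$ and $v^{p+1}=(1-\varepsilon)v^p+\varepsilon x^{p+1}$. Step (F2) can be written as $z^{p+1}=(1-\varepsilon)z^p+\varepsilon[x^p+\mu A^T(y-Ax^p)]$. By induction,
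\begin{equation}\label{avg}
z^{p+1}=v^p+\mu A^T(y-Av^p),\qquad p\ge0.
\end{equation}
So IHT-F thresholds a gradient step of length $\mu$ taken from the average of its past iterates. Steps of this form are used for convex problems in \cite{AHHL17}.

The vector $v^p$ need not be sparse, and the RIP does not apply to it directly. It is, however, the mean of a random $k$-sparse vector. We first derive a substitute for the RIP for such means. The tool is pivotal sampling, also called dependent rounding \cite{DT98,S01}. We include the short proof.

\vskip 0.1in
\begin{Lem}\label{L-sample}
Let $w$ be supported on a set $J$, and let $\pi_j\in(0,1)$ for $j\in J$. There is a random vector $\hat w$, supported on $J$ and having at most $\lceil\sum_J\pi_j\rceil$ nonzero entries, such that
$$\E\hat w=w,\qquad\E\|\hat w\|^2=\sum_{j\in J}\frac{w_j^2}{\pi_j},\qquad\E\|A(\hat w-w)\|^2\le(1+\delta_2)\E\|\hat w-w\|^2.$$
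\end{Lem}

\emph{Proof.} Start from $\xi=\pi\in[0,1]^J$. While $\xi$ has two fractional coordinates $i$ and $j$, consider the maximal segment of the cube through $\xi$ in the direction $e_i-e_j$. Move to one of its two endpoints, with probabilities that make the mean displacement zero. This preserves $\sum_j\xi_j$ and reduces the number of fractional coordinates. If one fractional coordinate remains, round it to $0$ or $1$ without bias.

The final $\xi$ lies in $\{0,1\}^J$, has mean $\pi$, and has at most $\lceil\sum_J\pi_j\rceil$ ones. Setting $\hat w_j=w_j\xi_j/\pi_j$ gives the two equalities. Moreover, $\hat w-w$ is a finite sum of $2$-sparse martingale differences $d_i$. By their orthogonality,
$$\E\|A(\hat w-w)\|^2=\sum_i\E\|Ad_i\|^2\le(1+\delta_2)\sum_i\E\|d_i\|^2=(1+\delta_2)\E\|\hat w-w\|^2.\eqno\Box$$

The next lemma is where the value of $\vartheta$ is used. The idea of writing the small entries as an average of sparse vectors comes from \cite{CZ14}. The last inequality of Lemma~\ref{L-sample} supplies the additional term $2\vartheta Q$ that we need.

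\vskip 0.1in
\begin{Lem}\label{L-rip}
Assume (\ref{assume}). Let $|S|=k$, let $U$ be a random $k$-sparse vector with mean $v$, and let $h=v-x_S$. Put
$$Q=\|v_{\oS}\|^2,\qquad W=\E\|U_{\oS}\|^2,\qquad N=\|h_S\|^2+W.$$
Then
\begin{equation}\label{rip}
\|h_S\|^2+2\vartheta Q-cW+\frac\Delta2N\le\frac{8\ell^2}{\Delta}\|Ah\|^2.
\end{equation}
\end{Lem}

\emph{Proof.} Let $\alpha_j=\Pr(U_j\ne0)$ and $W_j=\E U_j^2$. Then $\sum_j\alpha_j\le k$, and $v_j^2\le\alpha_jW_j$ by the Cauchy--Schwarz inequality. Define
$$I=\{j\in\oS:\ \ell\alpha_j\ge1\},\qquad J=\{j\in\oS:\ 0<\ell\alpha_j<1\}.$$
On the rest of $\oS$ we have $v_j=W_j=0$. Thus $h=a+w$, where $a=h_{S\cup I}$ and $w=v_J$.

Apply Lemma~\ref{L-sample} with $\pi_j=\ell\alpha_j$. Since $\sum_J\pi_j\le\ell k-|I|$, the vectors
$$\hat h=a+\hat w,\qquad\hat f=a+\beta\hat w$$
are supported on a common set of size at most $k+|I|+\lceil\ell k-|I|\rceil=\lceil tk\rceil$. Their means are $h$ and $f:=a+\beta w$. Write $P=\|a\|^2$, $Q_J=\|w\|^2$ and $R=\E\|\hat w\|^2$, and note that
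\begin{equation}\label{R}
\ell R=\sum_{j\in J}\frac{v_j^2}{\alpha_j}\le\sum_{j\in J}W_j.
\end{equation}

On the common support, the matrix $A^TA$ differs from the identity by at most $\delta$ in operator norm. Hence
$$2\langle A\hat h,A\hat f\rangle\ge2\langle\hat h,\hat f\rangle-2\delta\|\hat h\|\|\hat f\|\ge2\langle\hat h,\hat f\rangle-\delta^2\|\hat h\|^2-\|\hat f\|^2.$$
On the other hand, Lemma~\ref{L-sample} and $\delta_2\le\vartheta$ give
$$\E\langle A\hat h,A\hat f\rangle=\langle Ah,Af\rangle+\beta\E\|A(\hat w-w)\|^2\le\langle Ah,Af\rangle+\beta(1+\vartheta)(R-Q_J).$$
Combining the two relations, we obtain
\begin{align*}
2\langle Ah,Af\rangle&\ge2(P+\beta R)-\delta^2(P+R)-(P+\beta^2R)-2\beta(1+\vartheta)(R-Q_J)\\
&=(1-\vartheta^2+\Delta)P+2\vartheta(1-\vartheta^2)Q_J-(c^2-\Delta)R.
\end{align*}
Divide by $1-\vartheta^2=c/\ell$. Since $\Delta\le\vartheta^2\le c^2<1$, we have $0\le c-\Delta/c\le c-\Delta$. So (\ref{R}) yields
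$$\frac{2\ell}{c}\langle Ah,Af\rangle\ge(1+\Delta)\|h_S\|^2+\sum_{j\in I}(1+\Delta)v_j^2+\sum_{j\in J}\big[2\vartheta v_j^2-(c-\Delta)W_j\big].$$
For $j\in I$, the inequality $W_j\ge v_j^2$ implies
$$2\vartheta v_j^2-(c-\Delta)W_j\le(\vartheta^2+\Delta)v_j^2\le(1+\Delta)v_j^2.$$
Therefore
\begin{equation}\label{rip2}
\frac{2\ell}{c}\langle Ah,Af\rangle\ge\|h_S\|^2+2\vartheta Q-cW+\Delta N.
\end{equation}
Finally, $\|Af\|^2\le\E\|A\hat f\|^2\le2(P+R)\le2N$. As $c\ge3/4$, the left-hand side of (\ref{rip2}) is at most
$$4\ell\sqrt N\,\|Ah\|\le\frac\Delta2N+\frac{8\ell^2}{\Delta}\|Ah\|^2.$$
This proves (\ref{rip}). \hfill$\Box$

\vskip 0.1in
To a random $k$-sparse vector $U$ with mean $v$ we attach the potential
\begin{equation}\label{pot}
F(U)=\mu\|Av-y\|^2+V,\qquad V=\E\|U-v\|^2.
\end{equation}
The least variance compatible with a given mean $v$ is a known function. It is the squared $k$-support norm \cite{AFS12} minus $\|v\|^2$, that is, the quadratic envelope of the sparsity constraint \cite{CGO20}. We will not need this description.

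The following lemma takes the place of (\ref{golden}). The quantity $\Gamma$ in it will be the first-order decrease of the potential.

\vskip 0.1in
\begin{Lem}\label{L-gap}
In the setting of Lemma~\ref{L-rip}, let $y=Ax_S+\nu'$ and $\mu\ge16\ell^2/\Delta$. Put $F=F(U)$ and
$$g=\mu A^T(Av-y),\qquad d=\HH_k(v-g)-v,\qquad\Gamma=V-\|d\|^2-2\langle g,d\rangle.$$
Then
\begin{equation}\label{gap}
\frac{\Delta^2}{4}(F+\|h\|^2)-\Delta\mu\|\nu'\|^2\le\Gamma\le4\mu F
\end{equation}
and
\begin{equation}\label{step}
\|d\|^2\le8\mu F,\qquad\|Ad\|^2\le16\mu F.
\end{equation}
\end{Lem}

\emph{Proof.} The vector $\HH_k(v-g)$ is a nearest $k$-sparse vector to $v-g$. Hence
\begin{equation}\label{test}
\Gamma\ge V-\|u-v\|^2-2\langle g,u-v\rangle\quad\text{for every $k$-sparse }u.
\end{equation}
Taking $u=U$ and averaging shows that $\Gamma\ge0$. We use two more choices of $u$.

The first is $u=v_S-h_S/\vartheta$, for which $u-v=-h_S/\vartheta-v_{\oS}$. It gives
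\begin{equation}\label{t1}
\vartheta^2\Gamma\ge\vartheta^2(V-Q)-\|h_S\|^2+2\vartheta\langle g,h_S\rangle+2\vartheta^2\langle g,v_{\oS}\rangle.
\end{equation}
The second is $u=U-\Delta U_{\oS}$. Here $\E(u-v)=-\Delta v_{\oS}$ and $\E\|u-v\|^2=V-2\Delta(W-Q)+\Delta^2W$. Averaging (\ref{test}) and multiplying by $\beta/\Delta$ gives
\begin{equation}\label{t2}
\frac\beta\Delta\Gamma\ge2\beta(W-Q)-\beta\Delta W+2\beta\langle g,v_{\oS}\rangle.
\end{equation}
Write $V=V_S+W-Q$, where $V_S=\E\|(U-v)_S\|^2$. Add (\ref{t1}) and (\ref{t2}), and use $\vartheta^2+\beta=\vartheta$, $\vartheta^2+2\beta=c$ and $\vartheta^2+\beta/\Delta\le1/\Delta$. This yields
$$\frac\Gamma\Delta\ge\vartheta^2V_S+\big[cW-2\vartheta Q-\|h_S\|^2\big]-\beta\Delta W+2\vartheta\langle g,h\rangle.$$
Lemma~\ref{L-rip} bounds the bracket from below, and $\beta\Delta W\le\Delta N/4$. With $r=Av-y=Ah-\nu'$, we also have
$$2\langle g,h\rangle=\mu(\|r\|^2+\|Ah\|^2-\|\nu'\|^2).$$
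Since $\mu\vartheta\ge8\ell^2/\Delta$, it follows that
$$\frac\Gamma\Delta\ge\vartheta^2V_S+\frac\Delta4N+\mu\vartheta\|r\|^2-\mu\|\nu'\|^2\ge\frac\Delta4\big(V_S+N+\mu\|r\|^2\big)-\mu\|\nu'\|^2.$$
As $V_S+N=V+\|h\|^2$, this is the first inequality in (\ref{gap}).

For the other inequalities, let $D=\E\|\HH_k(v-g)-U\|^2=\|d\|^2+V$. The vector inside this norm is $2k$-sparse and has mean $d$, so $\|Ad\|^2\le2D$. Therefore
$$\Gamma=2V-D-2\mu\langle r,Ad\rangle\le2V-D+2\mu\|r\|\sqrt{2D}\le2V-\frac D2+4\mu^2\|r\|^2.$$
Since $\mu\ge1$, we get $\Gamma+D/2\le4\mu F$. Together with $\Gamma\ge0$, this proves the remaining claims. \hfill$\Box$

\vskip 0.1in
We can now prove the recovery guarantee. The signal need not be sparse.

\vskip 0.1in
\begin{Thm}\label{T-main}
Let $t\ge2$, and suppose that
$$\delta_{tk}\le\delta<\vartheta(t)=\frac{t-1}{1+\sqrt{t^2-3t+3}}.$$
Put $\Delta=\vartheta(t)^2-\delta^2$ and choose
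\begin{equation}\label{param}
\mu\ge\frac{16(t-1)^2}{\Delta},\qquad0<\varepsilon\le\frac{\Delta^2}{128\mu^2}.
\end{equation}
Let $y=Ax+\nu$, $S=L_k(x)$ and $\nu'=Ax_{\oS}+\nu$. Then, for every $k$-sparse $x^0$ and every $p\ge0$, the iterates of IHT-F satisfy
\begin{equation}\label{err}
\|x^{p+1}-x_S\|\le\frac{7\mu}{\Delta}\rho^p\|y-Ax^0\|+\frac{20\mu}{\Delta^{3/2}}\|\nu'\|,\qquad\rho=\sqrt{1-\frac{\varepsilon\Delta^2}{8}}<1.
\end{equation}
\end{Thm}

\emph{Proof.} Let $U^0=x^0$. Using an independent coin, let $U^{p+1}$ equal $x^{p+1}$ with probability $\varepsilon$ and $U^p$ otherwise. Then $U^p$ is $k$-sparse and has mean $v^p$. Denote its variance by $V_p$, and let $F_p=F(U^p)$.

Apply Lemma~\ref{L-gap} to $U^p$. By (\ref{avg}), the vector $d$ in that lemma is $x^{p+1}-v^p$. Thus
$$v^{p+1}=v^p+\varepsilon d,\qquad V_{p+1}=(1-\varepsilon)V_p+\varepsilon(1-\varepsilon)\|d\|^2.$$
Substituting into (\ref{pot}) and using (\ref{gap}), (\ref{step}) and (\ref{param}), we find
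\begin{align*}
F_{p+1}&=F_p-\varepsilon\Gamma+\varepsilon^2(\mu\|Ad\|^2-\|d\|^2)\\
&\le\Big(1-\frac{\varepsilon\Delta^2}{4}+16\varepsilon^2\mu^2\Big)F_p+\varepsilon\Delta\mu\|\nu'\|^2
\le\rho^2F_p+\varepsilon\Delta\mu\|\nu'\|^2.
\end{align*}
Since $V_0=0$, it follows that
\begin{equation}\label{Fp}
F_p\le\mu\rho^{2p}\|y-Ax^0\|^2+\frac{8\mu}{\Delta}\|\nu'\|^2.
\end{equation}
With $h=v^p-x_S$, the two sides of (\ref{gap}) give $\|h\|^2\le16\mu F_p/\Delta^2+4\mu\|\nu'\|^2/\Delta$. Hence
$$\|x^{p+1}-x_S\|^2\le2\|d\|^2+2\|h\|^2\le\frac{48\mu}{\Delta^2}F_p+\frac{8\mu}{\Delta}\|\nu'\|^2.$$
By (\ref{Fp}), this is at most $48\mu^2\Delta^{-2}\rho^{2p}\|y-Ax^0\|^2+392\mu^2\Delta^{-3}\|\nu'\|^2$, which implies (\ref{err}). \hfill$\Box$

\vskip 0.1in
\begin{Rem}
From (\ref{ident}) and $\vartheta^2<c<1$, we get $t-1<1/(1-\vartheta^2)<t$. Equivalently,
$$\sqrt{\frac{t-2}{t-1}}<\vartheta(t)<\sqrt{\frac{t-1}{t}}.$$
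For $t\ge3$, the bound for IHT-F thus lies between the sharp bounds for $\ell_1$-minimization at orders $(t-1)k$ and $tk$. The parameters and constants in Theorem~\ref{T-main} can be chosen from $t$ and $\delta$ alone. They do not involve $k$, $n$, the operator norm of $A$, or the entries of $x$. We have not optimized them, and (\ref{param}) is far too conservative to serve as a practical tuning rule.
\end{Rem}

\vskip 0.1in
\begin{Rem}
The discount $1-\varepsilon$ is close to $1$ in (\ref{param}), but it cannot be removed. Without it, (F2) takes the form $z^{p+1}=z^p+\eta A^T(y-Ax^p)$ for a stepsize $\eta$. If $x^0=0$, then every $z^p$ lies in the row space of $A$. Suppose that $\|x\|_0<k$ and $x^p\to x$. Then the $k$th largest magnitude in $z^p$ tends to zero, so $z^p\to x$, and $x$ lies in the row space. For $k\ge2$ and any $A$ with $m<n$, some coordinate vector is therefore not recovered.
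\end{Rem}

\section{Optimality of the bound}\label{sec3}

We now show that $\vartheta(t)$ cannot be increased for any choice of parameters. As in the extremal examples for $\ell_1$-minimization \cite{DG09,CZ14}, we start from a multiple of a projection with a one-dimensional kernel. We construct an attracting set on which IHT-F selects only wrong coordinates. We then add a few coordinates that steer the iteration from zero into this set.

Fix $t\ge2$, $\delta\in(\vartheta,1)$, $\mu>0$ and $\varepsilon\in(0,1]$. Put
$$\gamma=1-\varepsilon,\qquad M=\mu(1+\vartheta),\qquad\eta=\varepsilon M.$$
With $G=\mu A^TA$, $y=Ax$ and $x^0=0$, the algorithm reads
\begin{equation}\label{Gform}
z^1=Gx,\qquad z^{p+1}=\gamma z^p+\varepsilon x^p+\varepsilon G(x-x^p).
\end{equation}

For $\lambda=1/(1-\vartheta)\ge2$, equation (\ref{ident}) becomes $\ell=(\lambda^2-1)/(2\lambda-1)$. For this $\lambda$,
$$\frac{\lambda-\ell}{(\lambda-1)^2+\lambda}=\frac1{2\lambda-1}=\frac{1-\vartheta}{1+\vartheta}.$$
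By continuity, we can fix a rational $\lambda\ge2$ and a real $b>\lambda-1$ such that
\begin{equation}\label{choice}
(1+\vartheta)\frac{\lambda-\ell}{Z}>1-\delta,\qquad Z:=b^2+\lambda.
\end{equation}
The case $\eta\ge2$ will be settled by a simple instability, so the next three lemmas assume $0<\eta<2$.

\vskip 0.1in
\begin{Lem}\label{L-profile}
Let $s$ and $\lambda s$ be positive integers. There are numbers $\omega_1\ge\dots\ge\omega_{\lambda s}$ such that the list
\begin{equation}\label{list}
(1-\eta)\omega_i+\eta\quad(i\le s),\qquad\gamma\omega_i+\eta\quad(i>s)
\end{equation}
is a rearrangement of $\omega=(\omega_i)$. They satisfy $\omega_s>0$ and $\omega_{\lambda s}>-\omega_s$.
\end{Lem}

\emph{Proof.} Map a nonincreasing vector $\omega$ to the nonincreasing rearrangement of (\ref{list}). Sorting does not increase distances in the maximum norm. This map is therefore a contraction with factor $\max\{\gamma,|1-\eta|\}<1$, and it has a fixed point.

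The two inequalities are clear if $\omega_{\lambda s}>0$. Suppose that $\omega_{\lambda s}\le0$. Every number of the second kind in (\ref{list}) then exceeds $\omega_{\lambda s}$. If $\eta\le1$, so does every number of the first kind, which is impossible. Thus $\chi:=\eta-1\in(0,1)$ and $\omega_{\lambda s}=\eta-\chi\omega_1$. In particular, $\omega_1>1$.

Every number of the first kind is now at most $\eta-\chi\omega_{\lambda s}=1+\chi^2(\omega_1-1)<\omega_1$. Hence $\omega_1=\gamma\omega_{s+1}+\eta$, and
$$\gamma\omega_{s+1}=\omega_1-\eta>\chi\omega_1-\eta=-\omega_{\lambda s}\ge0.$$
It follows that $\omega_s\ge\omega_{s+1}\ge\gamma\omega_{s+1}>|\omega_{\lambda s}|$. \hfill$\Box$

\vskip 0.1in
Fix an integer $s_0$ allowed in Lemma~\ref{L-profile}, and let $s$ range over its multiples. We obtain $\omega$ for $s$ by repeating each entry of the vector for $s_0$ exactly $s/s_0$ times. In $\R^s\times\R^{\lambda s}$, call the first $s$ coordinates \emph{signal coordinates} and the others \emph{decoys}. With $\one$ denoting a vector of ones, define
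$$u=(-b\one_s,\one_{\lambda s}),\qquad G_0=M\Big(I-\frac{uu^T}{sZ}\Big),\qquad x^\circ=(a\one_s,0),$$
where $a$ is determined by
\begin{equation}\label{adef}
sba+\sum_{i=1}^s\omega_i=sZ.
\end{equation}
Since $\|u\|^2=sZ$, the matrix $G_0$ is positive semidefinite with a one-dimensional kernel.

Summing the list (\ref{list}) gives $\lambda s-\sum_{i=1}^s\omega_i=M^{-1}\sum_{i>s}\omega_i$. Together with (\ref{adef}) and Lemma~\ref{L-profile}, this shows that
\begin{equation}\label{omega0}
\omega_0:=M(a-b)=\frac1{sb}\sum_{i>s}\omega_i,\qquad|\omega_0|\le\frac{\lambda-1}{b}\omega_s<\omega_s.
\end{equation}
The numbers $a$, $\omega_0$ and $\omega_s$, and the set of values in $\omega$, do not depend on $s$. Let $\Omega$ be the set of all vectors $(\omega_0\one_s,\omega')$ with $\omega'$ a rearrangement of $\omega$. Consider the iteration map
$$\Psi(z)=\gamma z+\varepsilon\HH_s(z)+\varepsilon G_0(x^\circ-\HH_s(z)).$$

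\begin{Lem}\label{L-trap}
There are constants $r_0>0$, $C\ge1$ and $\xi\in(0,1)$, independent of $s$, and a norm satisfying $\|z\|\le\|z\|_*\le C\|z\|$, with the following property. Let $\dist$ denote distance in this norm. If $\dist(z,\Omega)\le r_0$, then $\HH_s(z)$ retains $s$ decoys, each of value at least $\omega_s/2$, and
$$\dist(\Psi(z),\Omega)\le\xi\,\dist(z,\Omega).$$
\end{Lem}

\emph{Proof.} Take $r_0<\omega_s/2$ smaller than half of every nonzero difference between the numbers $|\omega_0|,|\omega_1|,\dots,|\omega_{\lambda s}|$. Suppose that $w\in\Omega$ and $\|z-w\|\le r_0$. Any set of $s$ largest magnitudes of $z$ is then such a set for $w$. By Lemma~\ref{L-profile} and (\ref{omega0}), it consists of decoys on which $w$ takes the values $\omega_1,\dots,\omega_s$. This gives the first assertion.

Let $P$ be the coordinate projection onto this set. Then
$$\Psi(z)=Lz+\varepsilon G_0x^\circ,\qquad L=\gamma I+\varepsilon(I-G_0)P.$$
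By (\ref{adef}), $u^T(x^\circ-Pw)=-sZ$. Therefore
$$Lw+\varepsilon G_0x^\circ=\gamma w+\varepsilon Pw+\eta(x^\circ-Pw+u).$$
The signal entries of this vector equal $\gamma\omega_0+\eta(a-b)=\omega_0$, and its decoy entries form the list (\ref{list}). So it belongs to $\Omega$. It remains to find one norm in which $L$ is a contraction for every $P$.

The decoy block of $L$ is $L'=\gamma I-KP$, where
$$K=(\eta-\varepsilon)I-\frac{\eta}{sZ}\one\one^T.$$
The eigenvalues of $K$ are $\eta-\varepsilon$ and $\varepsilon(Mb^2/Z-1)$. We distinguish two cases.

Case 1: $M>4$. Since $Z/b^2<1+\lambda/(\lambda-1)^2\le3$, the matrix $K$ is positive definite. Put $|z|^2=z^TK^{-1}z$, so that $\|z\|^2\le(\eta-\varepsilon)|z|^2$. Then
$$|L'z|^2=\gamma^2|z|^2-2\gamma\|Pz\|^2+(Pz)^TK(Pz)\le\gamma^2|z|^2+(\eta-\varepsilon-2\gamma)\|Pz\|^2.$$
If $\eta-\varepsilon\le2\gamma$, this is at most $\gamma^2|z|^2$. Otherwise it is at most $(\eta-\varepsilon-\gamma)^2|z|^2=(\eta-1)^2|z|^2$.

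Case 2: $M\le4$. We use the Euclidean norm. The matrix $L'$ acts as $1-\eta$ on zero-sum vectors supported on the selected decoys, and as $\gamma$ on zero-sum vectors supported on the other decoys. The orthogonal complement of these two spaces is spanned by the normalized indicators of the two sets. In that basis, $L'$ is
$$\begin{pmatrix}\alpha&0\\ \alpha'&\gamma\end{pmatrix},\qquad\alpha=1-\eta\Big(1-\frac1Z\Big),\qquad\alpha'=\frac{\eta\sqrt{\lambda-1}}{Z}.$$
Its norm is less than $1$ if $(1-\alpha^2)(1-\gamma^2)>\alpha'^2$. We have $1+\alpha>2/Z$, $1-\gamma^2\ge\varepsilon\ge\eta/4$ and $Z-1>\lambda(\lambda-1)\ge2(\lambda-1)$. Hence
$$(1-\alpha^2)(1-\gamma^2)>\frac{\eta^2(Z-1)}{2Z^2}>\alpha'^2.$$

In both cases, $L'$ contracts a norm $|\cdot|$ by a factor $\xi'<1$ that is independent of $P$ and $s$. This norm is equivalent to the Euclidean norm uniformly in $s$, and we rescale it so that $|z|\ge\|z\|$. Finally,
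$$L(z_1,z_2)=(\gamma z_1+Bz_2,\,L'z_2)$$
for a matrix $B$ of norm at most $\eta<2$. The norm
$$\|(z_1,z_2)\|_*=\|z_1\|+\frac{4}{1-\xi'}|z_2|$$
therefore has the required properties, with $\xi=\max\{\gamma,(1+\xi')/2\}$. \hfill$\Box$

\vskip 0.1in
A single impulse at the first step would put the iteration into $\Omega$. An extra signal entry that is very large and weakly coupled acts on the other coordinates as a geometrically decaying force. The next lemma shows that a few such forces can imitate an impulse. Since $[1-\eta,1-\varepsilon\mu]\subset(-1,1)$, we have
$$\xi_0:=\max\Big\{\frac{|\gamma-\theta|}{1-\gamma\theta}:\ 1-\eta\le\theta\le1-\varepsilon\mu\Big\}<1.$$

\begin{Lem}\label{L-impulse}
Let $\theta_1,\dots,\theta_q$ be distinct nonzero numbers in $[1-\eta,1-\varepsilon\mu]$. There is $\kappa\in\R^q$ such that the numbers
$$\phi_0=\sum_i\kappa_i,\qquad\phi_p=\sum_i\kappa_i(\theta_i-\gamma)\theta_i^{p-1}\quad(p\ge1)$$
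satisfy $|\phi_0-1|\le\xi_0^q$ and $|\phi_p|\le\xi_0^q$ for all $p\ge1$.
\end{Lem}

\emph{Proof.} Consider the scaled Blaschke product
$$B(\zeta)=\prod_{i=1}^q\frac{(\gamma-\theta_i)(\zeta-\theta_i)}{(1-\gamma\theta_i)(1-\theta_i\zeta)}=\prod_{i=1}^q\Big(1-\frac{(1-\theta_i^2)(1-\gamma\zeta)}{(1-\gamma\theta_i)(1-\theta_i\zeta)}\Big).$$
The first expression shows that $B$ is analytic on the closed unit disc and that $|B|\le\xi_0^q$ on the unit circle. So its Taylor coefficients have modulus at most $\xi_0^q$.

By the second expression, $(1-B(\zeta))\prod_i(1-\theta_i\zeta)$ is $1-\gamma\zeta$ times a real polynomial of degree less than $q$. Partial fractions now give real numbers $\kappa_i$ with
$$1-B(\zeta)=(1-\gamma\zeta)\sum_i\frac{\kappa_i}{1-\theta_i\zeta}=\sum_{p\ge0}\phi_p\zeta^p.\eqno\Box$$

We can now state the converse of Theorem~\ref{T-main}.

\vskip 0.1in
\begin{Thm}\label{T-sharp}
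Let $t\ge2$ and $\vartheta(t)<\delta<1$. For every $\mu>0$ and $\varepsilon\in(0,1]$, there exist integers $k$ and $n$, an $(n-1)\times n$ matrix $A$ with $\delta_{tk}<\delta$, and a $k$-sparse signal $x$ such that IHT-F, run with $y=Ax$ and $x^0=0$, satisfies
$$\inf_{p\ge1}\|x^p-x\|>0$$
under every rule for breaking ties.
\end{Thm}

\emph{Proof.} It suffices to specify $G=\mu A^TA$ as a positive semidefinite matrix with a one-dimensional kernel.

Case 1: $\eta\ge2$. Take $k=1$, $x=e_1$ and $G=M(I-u'u'^T/\|u'\|^2)$ with $u'=(0,1,\dots,1)$. For large $n$ we have $\delta_{tk}<\delta$. By (\ref{Gform}), all $z^p$ are multiples of $e_1$, and
$$x^p-x=(1-\eta)^{p-1}(M-1)x.$$
Since $M\ge\eta\ge2$, the error is at least $1$ for every $p$.

Case 2: $\eta<2$. Let $s$ be a large multiple of $s_0$, and put $q=\lceil\sqrt s\rceil$ and $k=s+q$. Choose distinct $\sigma_1,\dots,\sigma_q\in(\mu,M)$ such that $\theta_i=1-\varepsilon\sigma_i$ is nonzero and $(1-\sigma_i)\theta_i^{p-1}\ne1$ for all $p\ge1$. These conditions exclude only countably many values. As $|\theta_i|<1$, they imply
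\begin{equation}\label{away}
\inf_{i,\,p\ge1}|1-(1-\sigma_i)\theta_i^{p-1}|>0.
\end{equation}
Let $\kappa$ and $\phi_p$ be given by Lemma~\ref{L-impulse}. Fix $w\in\Omega$, and put
$$f=w-G_0x^\circ,\qquad E=f\kappa^T,\qquad\Lambda=\operatorname{diag}(\sigma_1,\dots,\sigma_q).$$
For a small $\tau>0$, define
$$G=\begin{pmatrix}G_0+\tau^2E\Lambda^{-1}E^T&\tau E\\ \tau E^T&\Lambda\end{pmatrix},\qquad x=\begin{pmatrix}x^\circ\\ \tau^{-1}\one_q\end{pmatrix}.$$
The vector $x$ is $k$-sparse. The Schur complement of $\Lambda$ in $G$ is $G_0$, so $G$ is positive semidefinite with a one-dimensional kernel.

We first check the RIP. At $\tau=0$ the matrix $G/\mu$ is block diagonal, its eigenvalues are at most $1+\vartheta$, and those of $\Lambda/\mu$ exceed $1$. If $z\in\R^{s+\lambda s}$ is a $\lceil tk\rceil$-sparse unit vector, then $(u^Tz)^2\le sb^2+\lceil tk\rceil-s$, because $b>1$. Hence
$$\frac{z^TG_0z}{\mu}\ge(1+\vartheta)\frac{\lambda+1-\lceil tk\rceil/s}{Z}.$$
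As $s\to\infty$ we have $\lceil tk\rceil/s\to t$, so by (\ref{choice}) the right-hand side eventually exceeds $1-\delta$. Also $\|f\|_*=O(\sqrt s)$, while $q\ge\sqrt s$. We can therefore fix $s$ so that $\delta_{tk}<\delta$ at $\tau=0$ and
\begin{equation}\label{small}
\xi_0^q\|f\|_*\le\frac{(1-\xi)r_0}{2}.
\end{equation}
By continuity, $\delta_{tk}<\delta$ also holds for all small $\tau$.

It remains to follow the iterates. Write $z^p=(\tilde z^p,\ \tau^{-1}\one_q-d^p)$. Let $C_1$ bound $\|E^Tx^\circ\|_\infty$, and also $\|E^T(x^\circ-\HH_s(z))\|_\infty$ over all $z$ with $\dist(z,\Omega)\le r_0$. Put $C_2=C_1/(1-\max_i|\theta_i|)$. We claim that, for small $\tau$ and all $p\ge1$,
\begin{equation}\label{claim}
\dist(\tilde z^p,\Omega)\le r_0,\qquad|d_i^p-\tau^{-1}(1-\sigma_i)\theta_i^{p-1}|\le C_2\tau\quad(1\le i\le q).
\end{equation}
The terms $O(\tau^2)$ below have constants independent of $p$ and $\tau$. We take $\tau$ so small that their $\|\cdot\|_*$-norms are at most $(1-\xi)r_0/2$.

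From $z^1=Gx$ we get
$$\tilde z^1=w+(\phi_0-1)f+O(\tau^2),\qquad d^1=\tau^{-1}(I-\Lambda)\one_q-\tau E^Tx^\circ.$$
By Lemma~\ref{L-impulse} and (\ref{small}), the claim holds for $p=1$.

Suppose that it holds for $p$. Then $\tilde z^p$ lies in a fixed bounded set. By (\ref{away}), the last $q$ entries of $z^p$ have magnitude at least a fixed positive multiple of $\tau^{-1}$. For $\tau$ small, independently of $p$, these entries are all retained. Thus $x^p=(\HH_s(\tilde z^p),\ \tau^{-1}\one_q-d^p)$, and (\ref{Gform}) gives
\begin{align*}
d^{p+1}&=(I-\varepsilon\Lambda)d^p-\varepsilon\tau E^T(x^\circ-\HH_s(\tilde z^p)),\\
\tilde z^{p+1}&=\Psi(\tilde z^p)+\varepsilon\tau Ed^p+O(\tau^2)=\Psi(\tilde z^p)+\phi_pf+O(\tau^2).
\end{align*}
The last equality uses (\ref{claim}) and $\varepsilon(1-\sigma_i)=\theta_i-\gamma$. The first line preserves the bound on $d^p$, since $|\theta_i|C_2+C_1\le C_2$. The second line, with Lemmas~\ref{L-trap} and~\ref{L-impulse} and (\ref{small}), gives
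$$\dist(\tilde z^{p+1},\Omega)\le\xi r_0+(1-\xi)r_0=r_0.$$
This proves (\ref{claim}).

By Lemma~\ref{L-trap}, every $x^p$ has $s$ decoy entries of value at least $\omega_s/2$, and $x$ vanishes on the decoys. Therefore $\|x^p-x\|\ge\sqrt s\,\omega_s/2$ for all $p\ge1$. \hfill$\Box$

\vskip 0.1in
\begin{Rem}
Theorems~\ref{T-main} and~\ref{T-sharp} show that $\vartheta(t)$ is the supremum of those $\delta$ for which some pair $(\mu,\varepsilon)$ guarantees recovery for all $k$ and all matrices with $\delta_{tk}\le\delta$. The supremum is the same whether one starts from zero or allows every $k$-sparse starting point. As in \cite{CZ14}, optimality refers to bounds that do not depend on $k$. We make no claim about the boundary case $\delta_{tk}=\vartheta(t)$.
\end{Rem}

\section{Conclusions}

The golden ratio is the exact worst-case factor for one application of the hard thresholding operator, but it does not limit an iteration that remembers what the operator removed. With discounted feedback, the optimal RIP-based bound of order $tk$ is $(t-1)/(1+\sqrt{t^2-3t+3})$ for every $t\ge2$. At order $3k$ this replaces $0.618$ by $\sqrt3-1\approx0.732$. At large orders it approaches the bound for $\ell_1$-minimization, while the iterates remain $k$-sparse. We have not determined the best convergence rate below the threshold, or the optimal bound for a prescribed pair $(\mu,\varepsilon)$.

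\begin{thebibliography}{99}

\bibitem{BD09} T. Blumensath and M. E. Davies, ``Iterative hard thresholding for compressed sensing,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 27, pp. 265--274, 2009.

\bibitem{CT05} E. J. Cand\`es and T. Tao, ``Decoding by linear programming,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, pp. 4203--4215, 2005.

\bibitem{F11} S. Foucart, ``Hard thresholding pursuit: An algorithm for compressive sensing,'' \emph{SIAM J. Numer. Anal.}, vol. 49, pp. 2543--2563, 2011.

\bibitem{ZL23} Y.-B. Zhao and Z.-Q. Luo, ``Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms,'' \emph{Sci. China Math.}, vol. 66, pp. 1123--1140, 2023; arXiv:2007.01451.

\bibitem{W15} Y. Wang, J. Zeng, Z. Peng, X. Chang and Z. Xu, ``Linear convergence of adaptively iterative thresholding algorithms for compressed sensing,'' \emph{IEEE Trans. Signal Process.}, vol. 63, 2015; arXiv:1408.6890.

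\bibitem{MZ26} N. Meng and Y.-B. Zhao, ``Scaled-gradient hard thresholding algorithms for sparse signal recovery,'' arXiv:2610.41302, 2026.

\bibitem{SL18} J. Shen and P. Li, ``A tight bound of hard thresholding,'' \emph{J. Mach. Learn. Res.}, vol. 18, 2018; arXiv:1605.01656.

\bibitem{TAG24} Y. Traonmilin, J.-F. Aujol and A. Guennec, ``Towards optimal algorithms for the recovery of low-dimensional models with linear rates,'' arXiv:2410.06607, 2024.

\bibitem{Z21} A. Zhou et al., ``Learning N:M fine-grained structured sparse neural networks from scratch,'' in \emph{Proc. ICLR}, 2021.

\bibitem{R08} C. J. Rozell, D. H. Johnson, R. G. Baraniuk and B. A. Olshausen, ``Sparse coding via thresholding and local competition in neural circuits,'' \emph{Neural Comput.}, vol. 20, pp. 2526--2563, 2008.

\bibitem{SCJ18} S. U. Stich, J.-B. Cordonnier and M. Jaggi, ``Sparsified SGD with memory,'' in \emph{Proc. NeurIPS}, 2018.

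\bibitem{SEA24} M. Mohamed, F. Malgouyres, V. Emiya and C. Chaux, ``Straight-through meets sparse recovery: The support exploration algorithm,'' in \emph{Proc. ICML}, 2024; arXiv:2301.13584.

\bibitem{CZ14} T. T. Cai and A. Zhang, ``Sparse representation of a polytope and recovery of sparse signals and low-rank matrices,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, pp. 122--132, 2014.

\bibitem{LB20} H. Liu and R. Foygel Barber, ``Between hard and soft thresholding: Optimal iterative thresholding algorithms,'' \emph{Inf. Inference}, vol. 9, 2020; arXiv:1804.08841.

\bibitem{AS22} K. Axiotis and M. Sviridenko, ``Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime,'' in \emph{Proc. ICML}, 2022.

\bibitem{AHHL17} Z. Allen-Zhu, E. Hazan, W. Hu and Y. Li, ``Linear convergence of a Frank--Wolfe type algorithm over trace-norm balls,'' in \emph{Proc. NeurIPS}, 2017.

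\bibitem{DT98} J.-C. Deville and Y. Till\'e, ``Unequal probability sampling without replacement through a splitting method,'' \emph{Biometrika}, vol. 85, pp. 89--101, 1998.

\bibitem{S01} A. Srinivasan, ``Distributions on level-sets with applications to approximation algorithms,'' in \emph{Proc. FOCS}, 2001.

\bibitem{AFS12} A. Argyriou, R. Foygel and N. Srebro, ``Sparse prediction with the $k$-support norm,'' in \emph{Proc. NeurIPS}, 2012.

\bibitem{CGO20} M. Carlsson, D. Gerosa and C. Olsson, ``An unbiased approach to compressed sensing,'' \emph{Inverse Problems}, vol. 36, 2020.

\bibitem{DG09} M. E. Davies and R. Gribonval, ``Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, pp. 2203--2214, 2009.

\end{thebibliography}

\end{document}
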